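# The Number of Simplices Needed by the Horst–Thoai Bound for the General Quadratic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed quadratic program over a polytope we estimate the least number of simplices with which the lower bound of Horst and Thoai proves ε-optimality. Up to a constant and a power of $\log(1/\varepsilon)$ this number is $\varepsilon^{-r/2}$, where $r$ is a rank which measures the asymmetry of the underlying bilinear function at the optimal solutions. If only radial subdivisions are allowed, it is $\varepsilon^{-r/2-o(1)}$. For symmetric matrices and arbitrary simplicial partitions the only possible orders are $1$, $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, whatever the dimension. We also characterize the problems for which some finite subdivision makes the bound exact.

**Keywords:** general quadratic programming problem, global optimization, branch and bound algorithm, radial subdivision, cluster problem

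## 1. Introduction

This article deals with the problem

$$\min\{f(x)=xQx+qx : Ax\le b,\ x\ge 0\}, \tag{QP}$$

with $n$ variables and $m$ rows in $A$. The real matrix $Q$ need not be symmetric. The feasible set $D$ is supposed to be nonempty and bounded, and $f^*$ denotes the optimal value.

Finite methods for (QP) can be based on copositivity or on the optimality conditions (cf., e.g., [5, 7]). The simplicial algorithm of Horst and Thoai [10] uses only subdivisions of the variable space and linear programs. Its bound separates the two occurrences of $x$, replacing $f(x)$ by $xQy+qx$. Convergence is proved in [10] for exhaustive subdivisions, and a heuristic subdivision is reported there to work better. One is led to ask how well the *best possible* subdivision can do.

Related questions have been studied for other bounds. Work on the cluster problem [8, 12, 11] estimates the number of boxes near a minimizer. For a first order bound and a nondegenerate interior minimizer the estimate is of order $\varepsilon^{-n/2}$. For Lipschitz bounds, estimates for individual instances are given in Hansen, Jaumard and Lu [9] and Bachoc, Cesari and Gerchinovitz [3]. In these works the error on a cell is controlled by its diameter. Simplicial partitions adapted to a *symmetric* bilinear form are used in Bundfuss and Dür [6], Ahmadi et al. [1] and Ari and Hildebrand [2]. We know of no corresponding analysis for a nonsymmetric one, and $xQy+qx$ is nonsymmetric whenever $q\neq0$.

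Our purpose is to determine the optimal exponent for every instance of (QP), with no assumption of convexity or nondegeneracy and no restriction on the shape of the simplices. The exponent is half of a rank formed from the skew-symmetric part of $xQy+qx$. If the optimal solution is unique, then $O(\varepsilon^{-1/2})$ simplices suffice in every dimension, although well-shaped simplices may be needed in number $\varepsilon^{-n/2}$. On the other hand, there are strictly convex problems on which no subdivision rule closes the gap.

Section 2 states the result and Section 3 proves it. The examples in Section 4 show that all exponents occur and that the power of the logarithm cannot be lowered in general.

## 2. Certificates and the main result

For an $n$-simplex $S=[v^0,\dots,v^n]$ the bound of [10, Theorem 3.1] is

$$\mu(S)=\min\Big\{\sum_i\lambda_i\Big(qv^i+\min_{\xi\in S\cap D}v^iQ\xi\Big):\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iv^i\in D\Big\}, \tag{1}$$

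with $\mu(S)=+\infty$ if $S\cap D=\emptyset$.

A *partition* of a polytope $P$ is a finite family of polytopes of the dimension of $P$, with disjoint relative interiors and union $P$. The *radial division* of a simplex at a point $v=\sum\lambda_iv^i$ of it consists of the simplices obtained by substituting $v$ for one vertex $v^i$ with $\lambda_i>0$. A partition is *radial* if it arises by successive radial divisions of single members.

Fix an $n$-simplex $S^0\supseteq D$. An *ε-certificate* is a partition of $S^0$ into simplices $S$ with $\mu(S)\ge f^*-\varepsilon$. Let $N(\varepsilon)$ be the least size of an ε-certificate and $R(\varepsilon)\ge N(\varepsilon)$ the least size of a radial one, the value being $\infty$ if there is none.

When the algorithm of [10] stops with a gap of at most ε, its deleted and remaining simplices form an ε-certificate. With radial divisions it therefore performs at least $(R(\varepsilon)-1)/n$ of them. Conversely, if an optimal point is the incumbent, fewer than $R(\varepsilon)$ suitably chosen radial divisions suffice.

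Put $g=f-f^*$ and

$$B(x,y)=xQy+qx-f^*,\qquad H(x,y)=\frac{B(x,y)+B(y,x)}2,\qquad K(x,y)=\frac{B(x,y)-B(y,x)}2 .$$

These functions are affine in each argument, and

$$H(z,w)=g(z)+\tfrac12\nabla f(z)(w-z). \tag{2}$$

**Lemma 2.1** *If $S\cap D\ne\emptyset$, then $\mu(S)-f^*\le\min\{B(x,y):x,y\in S\cap D\}$, with equality when $S\cap D$ is a face of $S$. In particular, any two feasible points $x,y$ in the same member of an ε-certificate satisfy*

$$|K(x,y)|\le H(x,y)+\varepsilon. \tag{3}$$

**Proof:** For the inequality, insert in (1) the barycentric coordinates of $x$ and take $\xi=y$. If $S\cap D$ is a face, only vertices $v^i\in S\cap D$ can have positive weight in (1), and the coefficient of such a weight is $f^*+\min_{\xi\in S\cap D}B(v^i,\xi)$. This gives equality. Finally, (3) says that $B(x,y)\ge-\varepsilon$ and $B(y,x)\ge-\varepsilon$. □

Call a pair $(Z,W)$ of finite sets $Z\subseteq W\subseteq D$ *critical* if $H(z,w)=0$ for all $z\in Z$, $w\in W$. By (2), this means that the convex hull of $Z$ consists of optimal solutions and that $\nabla f(z)(w-z)=0$ on $Z\times W$. On $Z\times W$ we then have $K(z,w)=zQ(w-z)$. Define

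$$r=\max\Big\{\operatorname{rank}\big(K(z,w)\big)_{z\in Z,\,w\in W}:\ (Z,W)\text{ critical}\Big\}. \tag{4}$$

Let $s$ be the largest dimension of a convex set of optimal solutions. The rows in (4) depend affinely on $z$, so $r\le s+1$. If $s=n$, then $f$ is constant, $q=0$ and $K(x,y)=xQy$. Hence always $r\le n$. If $Q$ is symmetric, then $K(x,y)=\frac12(qx-qy)$ and $r\le2$.

We also need the condition

$$zQ(w-z)\ge0\ \text{ and }\ (w-z)(Qz+q)\ge0\quad\text{for every optimal }z\text{ and all }w\in D. \tag{E}$$

The two expressions equal $B(z,w)$ and $B(w,z)$. Optimality of $z$ guarantees only that their sum is nonnegative. On a critical pair the sum vanishes, so (E) implies $r=0$.

From now on $0<\varepsilon\le\frac12$, and

$$L=\log_2(1/\varepsilon),\qquad \Phi=\begin{cases}L&\text{if } r=0,\\ \varepsilon^{-r/2}&\text{if } r\ge1.\end{cases}$$

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the data of (QP) and on $S^0$, but not on ε.

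**Theorem 2.1**

(a) *If* (E) *holds, then $R(0)<\infty$.*

(b) *If* (E) *fails, then $N(0)=\infty$ and*
$$c\,\Phi\le N(\varepsilon)\le C\,\Phi L^{s}.$$
*Moreover, for each $p>1$ there is a constant $C_p$ with $R(\varepsilon)\le C_p(\varepsilon^{-r/2}L^{n+1})^p$.*

(c) *If* (E) *fails and $Q$ is symmetric, then $c\,\Phi\le N(\varepsilon)\le C\,\Phi$.*

**Corollary** *For every instance of* (QP),

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\log R(\varepsilon)}{\log(1/\varepsilon)}=\frac r2 .$$

*If there are finitely many optimal solutions, then $N(\varepsilon)$ has exact order $1$, $L$ or $\varepsilon^{-1/2}$. If $Q$ is symmetric, it has exact order $1$, $L$, $\varepsilon^{-1/2}$ or $\varepsilon^{-1}$.*

## 3. Estimation of the number of simplices

We first collect the facts needed about radial partitions, and then prove the lower and the upper estimates.

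### Radial partitions

Let $F$ be a face of a simplex $T$. A partition of $F$ into simplices *extends* to a partition of $T$ of the same size: adjoin to each member the vertices of $T$ outside $F$. Each new simplex meets $F$ in the member from which it came, and radial partitions extend to radial partitions.

A partition *respects* an affine function if on no member the function takes both positive and negative values. The first lemma is standard (cf. the related subdivision in [13]).

**Lemma 3.1** *Let $T\subset\mathbb R^n$ be a simplex and $\ell$ an affine function. Then $T$ has a radial partition of size at most $2^n$ which respects $\ell$. All new vertices satisfy $\ell=0$, and exactly one member retains all vertices of $T$ with $\ell<0$.*

**Proof:** As long as a member has an edge on which $\ell$ takes both signs, divide it at the zero of $\ell$ on this edge. One child loses a negative vertex and the other loses a positive vertex. Hence the binary tree has depth at most $n$, and exactly one path loses no negative vertex. □

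Cutting by $\nu$ hyperplanes in an arbitrary order may produce far more than $\nu$ simplices, even if the hyperplanes are parallel. The next lemma shows that a suitable order loses almost nothing. A *pencil* is the linear span of two affine functions.

**Lemma 3.2** *Let $p>1$. For any $\nu\ge1$ functions from a pencil, every simplex in $\mathbb R^n$ has a radial partition of size at most $C(n,p)\,\nu^p$ which respects all of them.*

**Proof:** Let $\alpha,\beta$ span the pencil. After two applications of Lemma 3.1 and changes of sign we may assume $\alpha,\beta\ge0$ on the simplex. At a vertex with $\alpha=\beta=0$ the whole pencil vanishes, so it suffices to partition the face spanned by the other vertices, if any, and to extend. Thus assume $\alpha+\beta>0$, and call $\alpha/(\alpha+\beta)$ the *height*. The sign of each given function depends only on the height and changes at no more than one height, which we call *prescribed*.

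To cut at height $\tau$ means to apply Lemma 3.1 to $\alpha-\tau(\alpha+\beta)$. Cut successively at the heights of all original vertices. This gives at most $2^{n(n+1)}$ simplices, each having at most two different vertex heights.

Consider the simplices with exactly two vertex heights, with $a$ vertices at the lower one ($1\le a\le n$), and with $\nu-1$ prescribed heights strictly in between. Let $F_a(\nu)$ be the least size that suffices for all of them. By Lemma 3.1, $F_a(\nu)\le2^{n(\nu-1)}$.

Let $1\le l<\nu$ and cut at the $l$-th of these prescribed heights, counted from above. Every piece again has two vertex heights. Among the pieces below the cut, one has $a$ low vertices and the others have fewer. Therefore, an empty maximum being zero,

$$F_a(\nu)\le F_a(\nu-l)+2^n\max_{i<a}F_i(\nu-l)+2^n\max_iF_i(l). \tag{5}$$

Put $\omega_n=1$. For $a=n,\dots,1$ choose $\eta_a\in(0,\frac12]$ with $2^n\eta_a^{p-1}\le\omega_a/4$, and put $\omega_{a-1}=2^{-n-2}\omega_a\eta_a$. Choose $C_0$ such that

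$$F_a(\nu)\le C_0\,\omega_a\nu^p\qquad(a=1,\dots,n)$$

for $\nu\le\max_a1/\eta_a$. For larger $\nu$ the same inequality follows by induction. Indeed, $l=\lfloor\eta_a\nu\rfloor$ satisfies $\eta_a\nu/2\le l\le\eta_a\nu$, and (5) gives

$$F_a(\nu)\le C_0\nu^p\big[\omega_a(1-\eta_a/2)+2^n\omega_{a-1}+2^n\eta_a^p\big]\le C_0\,\omega_a\nu^p .\qquad\square$$

The symmetric part $H$ costs only a constant factor. A recursion of the following kind, with the same factorial count, is used for cones in [2], and we do not claim it as new.

**Lemma 3.3** *Every $d$-simplex $T$ has a radial partition into at most $(d+1)!$ simplices $T'$ such that $H\ge\min_Tg$ on $T'\times T'$.*

**Proof:** The case $d=0$ is clear. Let $z$ minimize $g$ on $T$. By (2), $H(z,w)\ge g(z)$ for all $w\in T$. The radial division at $z$ consists of at most $d+1$ simplices $[z,F]$, where $F$ is a facet of $T$. Partition each $F$ by induction and extend. Since $\min_Fg\ge\min_Tg$, the required inequality holds for all pairs of vertices of each resulting simplex, and hence for all pairs of its points. □

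### Lower estimates

**Theorem 3.1** *If* (E) *fails, then $N(\varepsilon)\ge cL$.*

**Proof:** There are an optimal $z$ and a point $w\in D$ with $B(z,w)<0$ or $B(w,z)<0$. Let $B(z,w)=-a<0$; in the other case interchange the arguments of $B$ below. For $x_\tau=z+\tau(w-z)$ and $\sigma,\tau\in[0,1]$ we have

$$B(x_\sigma,x_\tau)=(1-\sigma)\tau B(z,w)+\sigma(1-\tau)B(w,z)+\sigma\tau B(w,w)\le-a\tau+C\sigma .$$

So there is $\theta\in(0,1)$ such that $B(x_\sigma,x_\tau)\le-a\tau/2$ whenever $\sigma\le\theta\tau$. By Lemma 2.1, no member of an ε-certificate contains two of the points $x_{\theta^j}$ with $j\ge0$ and $a\theta^j>2\varepsilon$. For small ε there are at least $cL$ such points. □

The next proof bounds the volume of a set on which a nondegenerate skew form is small. Convex bodies of this kind are studied in connection with symplectic polarity (cf. [4]). Here the classical choice of a basis of maximal determinant is enough.

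**Theorem 3.2** *If $r\ge1$, then $N(\varepsilon)\ge c\,\varepsilon^{-r/2}$.*

**Proof:** Let $(Z,W)$ attain the maximum in (4). The skew-symmetric matrix $(K(w,w'))_{w,w'\in W}$ has $r$ independent rows indexed by points $w^1,\dots,w^r\in Z$. Complete them to a basis of its row space, indexed by $w^1,\dots,w^h$. By skew-symmetry the same points index a basis of the column space. Hence $\Omega=(K(w^i,w^j))_{i,j\le h}$ is nonsingular.

Let $\Theta$ be the diagonal matrix with entries $\theta_i=1$ for $i\le r$ and $\theta_i=\sqrt\varepsilon$ for $i>r$. For $u\in(0,1]^h$ put

$$\sigma(u)=\sum_i\theta_iu_i\le h,\qquad x(u)=\frac1{\sigma(u)}\sum_i\theta_iu_iw^i\in D .$$

Since $H(w^i,w^j)=0$ unless both $i,j>r$, we have

$$\sigma(u)\sigma(u')H(x(u),x(u'))\le C\varepsilon,\qquad \sigma(u)\sigma(u')K(x(u),x(u'))=u\,\Theta\Omega\Theta\,u' .$$

Let $S$ belong to an ε-certificate, and let $U_S$ be the closure of $\{u:x(u)\in S\}$. By (3),

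$$|u\,\Theta\Omega\Theta\,u'|\le C\varepsilon\qquad(u,u'\in U_S). \tag{6}$$

Suppose that $U_S$ has positive volume. Among the $(h\times h)$-matrices with columns in $U_S$ choose $V$ with $|\det V|$ maximal. Cramer's rule gives $U_S\subseteq V[-1,1]^h$, so $\operatorname{vol}U_S\le2^h|\det V|$. By (6),

$$(\det V)^2\,\varepsilon^{h-r}\,|\det\Omega|=|\det(V^T\Theta\Omega\Theta V)|\le h!\,(C\varepsilon)^h .$$

Thus $\operatorname{vol}U_S\le C\varepsilon^{r/2}$. The assertion follows because the sets $U_S$ cover $(0,1]^h$. □

### Upper estimates

Starting from $S^0$, apply Lemma 3.1 successively to the $m+n$ constraints of (QP). On each resulting simplex $S$, every constraint holds either everywhere or exactly on a face, possibly empty. So $S\cap D$ is empty or a face of $S$. Apply Lemma 3.3 to each such face and extend. We obtain a radial partition of $S^0$, independent of ε, whose members either miss $D$ or meet $D$ in a face $T$ with $H\ge0$ on $T\times T$. We call these faces the *basic simplices*.

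By Lemma 2.1, partitions of the basic simplices into simplices $T'$ with $B\ge-\varepsilon$ on $T'\times T'$ extend to an ε-certificate. This is also true for $\varepsilon=0$.

**Theorem 3.3** *If* (E) *holds, then $R(0)<\infty$.*

**Proof:** We show by induction on the dimension that each simplex $T\subseteq D$ has a radial partition with $B\ge0$ on $T'\times T'$ for all members $T'$. This is clear for a point.

If $T$ contains an optimal solution $z$, divide at $z$, partition the facets opposite to $z$ by induction, and extend. The pairs of vertices which involve $z$ are covered by (E).

Otherwise $B(x,x)>0$ on $T$, and by compactness every partition of sufficiently small mesh will do. Iterated barycentric subdivision provides one. It is radial, being the recursion of Lemma 3.3 with barycenters in place of minimizers. □

Call a polytope $P\subseteq D$ *thin* if

$$|K(x,y)|\le\varepsilon+\min_Pg\qquad(x,y\in P).$$

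Subpolytopes of thin polytopes are thin. Since $B=H+K$, Lemma 3.3 divides a thin simplex radially into at most $(n+1)!$ simplices $T'$ with $B\ge-\varepsilon$ on $T'\times T'$. Moreover, a polytope given by a bounded number of inequalities can be triangulated with a bounded number of simplices. This proves the following reduction.

**Lemma 3.4** *If every basic simplex has a partition into at most $\nu$ thin polytopes, each given by at most $C$ inequalities, then $N(\varepsilon)\le C\nu$. If every basic simplex has a radial partition into at most $\nu$ thin simplices, then $R(\varepsilon)\le C\nu$.*

Fix a basic simplex $T=[v^0,\dots,v^d]$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Write $H_{ij}=H(v^i,v^j)\ge0$ and $K_{ij}=K(v^i,v^j)$. From $g=\sum H_{ij}\lambda_i\lambda_j$ we get

$$\lambda_i\lambda_j\le Cg\ \text{ on }T\qquad\text{whenever }H_{ij}>0. \tag{7}$$

The rank $r$ enters the upper estimate through the next lemma.

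**Lemma 3.5** *Let $\rho,t_0,\dots,t_d\in(0,1]$ satisfy $t_it_j\le\rho$ whenever $H_{ij}>0$. Then the matrix $G=(t_it_jK_{ij}/\rho)$ satisfies $\det(I+G)\le C\rho^{-r}$, with $C$ independent of $\rho$ and $t$.*

**Proof:** The determinant is the sum of the principal minors of $G$:

$$\det(I+G)=\sum_{J\subseteq\{0,\dots,d\}}\det(K_{ij})_{i,j\in J}\,\prod_{i\in J}\frac{t_i^2}{\rho}.$$

Put $\Lambda=\log(1/\rho)$ and $a_i=\log(t_i^2/\rho)\le\Lambda$. It suffices to show that $\sum_{i\in J}a_i\le r\Lambda$ whenever $(K_{ij})_{i,j\in J}$ is nonsingular.

For $\tau>0$ let

$$Z_\tau=\{i\in J:a_i>\tau\}\subseteq W_\tau=\{j\in J:a_j\ge-\tau\}.$$

If $i\in Z_\tau$ and $j\in W_\tau$, then $a_i+a_j>0$, so $t_it_j>\rho$ and $H_{ij}=0$. The corresponding vertices thus form a critical pair, and the block $Z_\tau\times W_\tau$ of $(K_{ij})$ has rank at most $r$. The block $Z_\tau\times J$ has independent rows. Consequently

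$$|Z_\tau|\le r+|J\setminus W_\tau| .$$

Integration over $0<\tau<\Lambda$ gives $\sum_{J}\max\{a_i,0\}\le r\Lambda+\sum_J\max\{-a_i,0\}$, as required. □

**Theorem 3.4** *We have $N(\varepsilon)\le C\,\Phi L^s$, and $R(\varepsilon)\le C_p(\varepsilon^{-r/2}L^{n+1})^p$ for each $p>1$.*

**Proof:** Since $N$ and $R$ are monotone, we may assume that $L$ is an integer. Let $\Gamma=\{1,\frac12,\frac14,\dots,\varepsilon\}$. We partition $T$ in four steps, always discarding cells of dimension less than $d$.

*Step 1.* Cut $T$ by all hyperplanes $\lambda_i=\lambda_j$. Consider one cell, and renumber so that $\lambda_0\ge\dots\ge\lambda_d$ on it. Then $\lambda_0\ge1/(n+1)$.

Let $k\in\{0,\dots,d+1\}$ be maximal such that $H_{ij}=0$ for all $i,j<k$. The face $[v^0,\dots,v^{k-1}]$ consists of optimal solutions, so $k\le s+1$. If $k\le d$, then $H_{ik}>0$ for some $i\le k$, and (7) gives

$$\lambda_j^2\le\lambda_i\lambda_k\le Cg\qquad(j\ge k). \tag{8}$$

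*Step 2.* For $1\le i<k$ cut by the hyperplanes $\lambda_i=t$, $t\in\Gamma\setminus\{1\}$. This gives at most $(L+1)^s$ cells. On each of them there are numbers $t_i\in\Gamma$, with $t_0=1$ if $k\ge1$, such that

$$\lambda_i\le t_i\le2(n+1)\lambda_i+\varepsilon\qquad(i<k). \tag{9}$$

*Step 3.* Fix a cell of Step 2. For $j\ge k$ and $\rho\in\Gamma$ put

$$t_j(\rho)=\min\big(\{\sqrt\rho\,\}\cup\{\rho/t_i:\ i<k,\ H_{ij}>0\}\big).$$

Let $E_\rho$ be the part of the cell where $\lambda_j\le t_j(\rho)$ for all $j\ge k$. These polytopes increase with $\rho$, and $E_1$ is the whole cell. Give $E_\varepsilon$ the label ε. For $\rho>\varepsilon$, cut $E_\rho$ by the hyperplanes $\lambda_j=t_j(\rho/2)$, $j\ge k$, and give the label $\rho$ to the pieces other than $E_{\rho/2}$. The labelled pieces partition the cell, and each label occurs at most $2^{n+1}$ times.

Let $P$ have label $\rho$, and write $t_j=t_j(\rho)$ for $j\ge k$. By construction,

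$$\lambda_i\le t_i\le1\ \text{ on }P\text{ for all }i,\qquad t_it_j\le\rho\ \text{ whenever }H_{ij}>0. \tag{10}$$

Moreover, with a constant $C_1\ge1$,

$$\rho\le C_1\big(\varepsilon+\min_Pg\big). \tag{11}$$

This is trivial for $\rho=\varepsilon$. Otherwise $\lambda_j\ge t_j(\rho/2)$ on $P$ for some $j\ge k$. Then either $\rho/2\le\lambda_j^2\le Cg$ by (8), or $\rho/2\le t_i\lambda_j$ for some $i<k$ with $H_{ij}>0$. In the latter case $t_i\lambda_j\le Cg+\varepsilon$ by (9) and (7).

*Step 4.* For $x\in P$ put $u=(\lambda_i/t_i)_i\in[0,1]^{d+1}$. Then $K(x,x')=\rho\,uGu'$ with the skew-symmetric matrix $G$ of Lemma 3.5. Its orthogonal normal form reads

$$uGu'=\sum_l\sigma_l\big(\alpha_l(u)\beta_l(u')-\beta_l(u)\alpha_l(u')\big).$$

Here $\sigma_l>0$, the linear forms $\alpha_l,\beta_l$ are orthonormal, and there are at most $(n+1)/2$ terms.

For each $l$, divide the plane of $(\alpha_l,\beta_l)$ into equal sectors by

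$$\nu_l=\lceil\pi C_1(n+1)^2(1+\sigma_l)\rceil$$

lines through the origin. Partition $P$ according to the sectors containing the points $(\alpha_l(u),\beta_l(u))$. These points have norm at most $\sqrt{n+1}$, and the sectors have angle $\pi/\nu_l$. So for $x,x'$ in the same piece,

$$|K(x,x')|\le\rho\sum_l\sigma_l\,(n+1)\frac{\pi}{\nu_l}\le\frac{\rho}{C_1}.$$

By (11) every piece is thin. By (10) and Lemma 3.5 the number of pieces is at most

$$\prod_l2\nu_l\le C\prod_l(1+\sigma_l^2)^{1/2}=C\det(I+G)^{1/2}\le C\rho^{-r/2}. \tag{12}$$

Altogether $T$ is partitioned into at most $C(L+1)^s\sum_{\rho\in\Gamma}\rho^{-r/2}\le C\,\Phi L^s$ thin polytopes. Each is given by a bounded number of inequalities, so Lemma 3.4 yields the estimate for $N$.

For $R$ we make the same cuts by radial divisions. Step 1 costs a constant factor by Lemma 3.1. In Step 3 we use all hyperplanes $\lambda_j=t_j(\rho)$, $\rho\in\Gamma\setminus\{1\}$. Then Steps 2 and 3 together involve at most $n+1$ pencils, each spanned by some $\lambda_i$ and the constant $1$, with $L$ functions from each. Step 4 involves $\nu_l$ functions from the pencil spanned by $\alpha_l,\beta_l$.

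Apply Lemma 3.2 to the current simplices, one pencil after another. After each step every simplex lies in one cell of that step, and this cell determines the functions to be used next. The final simplices are thin. By (12) their number is at most $C_p(L^{n+1}\varepsilon^{-r/2})^p$, and Lemma 3.4 applies. □

### The symmetric case

**Theorem 3.5** *If $Q$ is symmetric, then $N(\varepsilon)\le C\,\Phi$.*

**Proof:** Here $K(x,y)=\ell(x)-\ell(y)$ with $\ell(x)=qx/2$. A basic simplex $T$ on which $\ell$ is constant is thin. Otherwise we cut $T$ into thin slabs between level sets of $\ell$ and use Lemma 3.4. For $r=2$, take $O(1/\varepsilon)$ slabs on which $\ell$ varies by at most ε.

Let $r\le1$, and let $\Delta(\tau)$ be the distance from $\tau$ to $\{\ell(v^0),\dots,\ell(v^d)\}$. We claim that, with a constant $C_2\ge1$,

$$\Delta(\ell(x))^{r+1}\le C_2\,g(x)\qquad(x\in T). \tag{13}$$

Renumber so that $\lambda_0\ge1/(n+1)$ at $x$. If $H_{00}>0$, then $g(x)\ge c$ and (13) is clear. Let $H_{00}=0$, and consider an index $j$ with $K_{0j}\ne0$.

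- If $H_{0j}>0$, then $\lambda_j\le Cg(x)$ by (7).
- If $H_{0j}=0$, then $(\{v^0\},\{v^0,v^j\})$ is critical, so $r=1$. Also $H_{jj}>0$, since otherwise $Z=W=\{v^0,v^j\}$ would give rank 2. Hence $\lambda_j^2\le Cg(x)$.

In both cases $\lambda_j^{r+1}\le Cg(x)$. Now (13) follows from $|\ell(x)-\ell(v^0)|\le\sum_j|K_{0j}|\lambda_j$.

Split the interval $\ell(T)$ into the set $\{\Delta^{r+1}\le\varepsilon\}$, with label $\rho=\varepsilon$, and the sets $\{\rho/2\le\Delta^{r+1}\le\rho\}$, with labels $\rho=2\varepsilon,4\varepsilon,\dots$ up to a constant. The set with label $\rho$ consists of at most $2(n+1)$ intervals of length at most $2\rho^{1/(r+1)}$. Cut these into intervals of length at most $\rho/(2C_2)$. By (13) the corresponding slabs are thin. As $r\in\{0,1\}$, their number is at most $C\rho^{1/(r+1)-1}=C\rho^{-r/2}$. Summation over $\rho$ gives $C\,\Phi$. □

### Proof of the main result

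Part (a) of Theorem 2.1 is Theorem 3.3. Part (b) follows from Theorems 3.1, 3.2 and 3.4 and from $N(0)\ge N(\varepsilon)$. Part (c) then follows from Theorem 3.5. For the Corollary let $p\to1$, and recall that (E) implies $r=0$, that $r\le s+1$, and that $r\le2$ for symmetric $Q$. □

**Remark 3.1**

(a) The lower estimates use only (3). They remain valid for covers of $D$ by sets of any shape, even if the bilinear program $\min\{xQy+qx\}$ is solved exactly on each set.

(b) The growth of $N$ is caused by the way $f$ is written. Add a variable fixed to 1 and write $f$ as a homogeneous form with a symmetric matrix. Then $K=0$, and (E) holds by (2).

(c) Asymmetry need not be harmful. In the formulation of the linear complementarity problem in [10] one has $S^0\subset\mathbb R^n_+$ and $Qx+q\ge0$ on $D$. So all coefficients in (1) are nonnegative. If that problem has a solution in $D$, then $f^*=0$ and $N(0)=1$, whatever the skew-symmetric part of $Q$.

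(d) The upper estimates assert the existence of small certificates. Their construction uses minimizers of $f$ on simplices, and the constants grow rapidly with $n$. We have not determined the exact power of $L$ for each instance with nonsymmetric $Q$ and $s>0$, nor whether $R(\varepsilon)/N(\varepsilon)$ stays bounded.

## 4. Illustrative examples

Throughout, $e=(1,\dots,1)$.

**Example 1** All four orders of the Corollary occur with symmetric $Q$ for every $n\ge2$. Let $D=[2,3]^n$.

| $f(x)$ | Optimal set | (E) | $r$ | Order of $N(\varepsilon)$ |
|---|---|---|---|---|
| $xx-2ex$ | $\{2e\}$ | holds | 0 | $1$ |
| $xx-3ex$ | $\{2e\}$ | fails | 0 | $L$ |
| $xx-5ex$ | $\{\frac52e\}$ | fails | 1 | $\varepsilon^{-1/2}$ |
| $x_1x_2-2x_2$ | $\{x\in D:x_1=2\}$ | fails | 2 | $\varepsilon^{-1}$ |

In the first two rows, with $z=2e$, the vector $Qz+q$ equals $0$ and $-e$, respectively, and $\nabla f(z)(w-z)=0$ forces $w=z$. In the last row $K(x,y)=y_2-x_2$, which has rank 2 on the optimal facet.

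In the third row, with $z=\frac52e$, we have $H(x,y)=(x-z)(y-z)$ and $K(x,y)=z(y-x)$. Here flat simplices are indispensable. Suppose that every member $S$ of a certificate contains a ball of radius $\vartheta\operatorname{diam}S$, with $\vartheta>0$ fixed. Let $S$ contain a point $x$ with $\|x-z\|\le\sqrt\varepsilon$, and put $\delta=\min\{\operatorname{diam}S,\sqrt\varepsilon\}$. Shrinking $S$ towards $x$, we find in $S$ a ball of radius $\vartheta\delta$ within distance $2\sqrt\varepsilon$ of $z$.

For small ε this ball is feasible, and (3) gives $2\|z\|\vartheta\delta\le5\varepsilon$. Hence $\operatorname{diam}S\le C\varepsilon$. Comparing volumes, such a certificate has at least $c\,\varepsilon^{-n/2}$ members. This is the familiar cluster effect [8, 12], whereas the optimal order is $\varepsilon^{-1/2}$.

**Example 2** Every value $r\in\{0,\dots,n\}$ occurs, even for convex $f$. Let $D=[0,2]^n$ and let $\Omega$ be skew-symmetric of rank $2j$. For $Q=\Omega$ and $q=0$ we have $f=0$ and $r=2j$.

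If $2j<n$, choose $\Omega$ with zero last row and column, and let $xQy=x\Omega y+x_ny_n$ and $qx=-2x_n$. Then $f(x)=x_n^2-2x_n$. The optimal points are those with $z_n=1$. They satisfy $\nabla f(z)=0$ and $zQ(w-z)=z\Omega w+w_n-1$, so $r=2j+1$. Thus one objective function yields every odd value of $r$, depending on the matrix which represents it.

**Example 3** For $r=0$ the upper estimate $CL^{s+1}$ is attained for every $s$. Let $h=s+1$, $n=2h$, $D=\{x\ge0:ex=1\}$, $q=0$ and

$$xQy=\sum_{j=1}^h\big[(1+\kappa_j)\,x_jy_{h+j}+(1-\kappa_j)\,x_{h+j}y_j\big],\qquad\kappa_j=2^{j+1}h .$$

Then $f(x)=2\sum_jx_jx_{h+j}$ and $f^*=0$. The optimal set is a union of faces of dimension $h-1=s$, and

$$H(x,y)=\sum_j(x_jy_{h+j}+x_{h+j}y_j),\qquad K(x,y)=\sum_j\kappa_j(x_jy_{h+j}-x_{h+j}y_j).$$

On $D\times D$, $H=0$ implies $K=0$, so $r=0$.

Put $M=2^{h+3}$ and $k=\lfloor L/(2h+6)\rfloor$. For $a\in\{0,\dots,k\}^h$ define $x(a)\in D$ by

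$$x_j(a)=M^{a_j}/\sigma(a),\qquad x_{h+j}(a)=M^{-a_j}/\sigma(a),$$

where $\sigma(a)\le2hM^k$ is the normalizing sum. Let $a\ne a'$, $\delta_j=a_j-a_j'$ and $\Delta=\max_j|\delta_j|\ge1$. At the pair $(x(a),x(a'))$ we have

$$\sigma(a)\sigma(a')H\le2hM^\Delta,\qquad\sigma(a)\sigma(a')K=\sum_j\kappa_j(M^{\delta_j}-M^{-\delta_j}).$$

In the last sum the coefficient of $M^\Delta$ is a nonempty signed sum of distinct numbers $\kappa_j$, so its modulus is at least $4h$. The remaining terms contribute at most $2M^{\Delta-1}\sum_j\kappa_j\le hM^\Delta$ in modulus. Therefore

$$|K|-H\ge\frac{hM}{4h^2M^{2k}}>M^{-2k}\ge\varepsilon .$$

By (3), no member of an ε-certificate contains two of the points $x(a)$. Hence $N(\varepsilon)\ge(k+1)^h\ge cL^{s+1}$, and by Theorem 3.4 this is the exact order.
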